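# Discrete denoising along a scan for every family of shapes of finite VC dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider universal denoising of $n$ symbols against a genie that picks $m$ shapes from a given family and uses a separate sliding window denoiser in each region that they cut out. Suppose that $j$ shapes always cut out $O(j^d)$ regions, where $d>1$. Every family of finite VC dimension has such an exponent. We give a single denoiser for one-dimensional data and show that every such family has a scan, computed in advance, that suits it. For a fixed window size and $u=m^d/n\le 1/2$, the denoiser runs in linear time and its regret is at most of order $\sqrt u$ for $d<2$, $\sqrt u\log^{3/2}(1/u)$ for $d=2$, and $(u\log(1/u))^{1/d}$ for $d>2$.

Exhaustive search attains $\sqrt u$ for every $d$. Nevertheless, in the worst case over families, no scheme limited to $n^b$ bits of preprocessed information and $n^b$ accesses to the family does essentially better than the scan, for any fixed $b$. This converse needs no hardness assumption and holds for every nontrivial channel and loss. It is tight up to constants for $d\ne2$ and up to $\sqrt{\log(1/u)}$ for $d=2$. For $m=1$ we also find the exact worst-case regret exponent of circuits of size $n^\sigma$, in terms of the primal and dual shatter exponents of the family.

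## 1 Introduction

In discrete denoising, finite-alphabet data are observed through a known memoryless channel and must be reconstructed. The DUDE of Weissman et al. [2] does this asymptotically as well as the best sliding window denoiser for the clean data, whatever those data are. The S-DUDE of Moon and Weissman [3] competes with a stronger genie, which may change its denoiser $o(n)$ times along a sequence.

Moon, Weissman and Kim [1] carried the S-DUDE to images. They restricted the genie to quadtree segmentations and ran the one-dimensional scheme along the Peano–Hilbert curve, which turns each quadrant into an interval. All the geometry is thus placed in the scan. They close by asking how effective more general combinations of segmentations and scans can be.

We answer this question for families of finite VC dimension, on arbitrary sets of sites. The answer depends on the dual shatter exponent $d$, for which $m$ shapes cut out $O(m^d)$ regions. For a fixed window size and $u=m^d/n$, we prove the following orders of regret in the worst case over families.

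| | $1<d<2$ | $d=2$ | $d>2$ |
|---|---|---|---|
| Exhaustive search, upper bound | $\sqrt u$ | $\sqrt u$ | $\sqrt u$ |
| A scan and linear time, upper bound | $\sqrt u$ | $\sqrt u\log^{3/2}\frac1u$ | $(u\log\frac1u)^{1/d}$ |
| Resources $n^b$ with $b$ fixed, lower bound | $\sqrt u$ | $\sqrt u\log\frac1u$ | $(u\log\frac1u)^{1/d}$ |

The second row (Theorem 2) shows that a scan gives vanishing regret whenever $m^d=o(n)$. The third row (Theorem 3) holds for every nontrivial channel and loss. It shows that the polynomial loss above dimension two is shared by every general method with a fixed polynomial budget. Theorem 4 finds, for one shape, the circuit size at which it becomes possible to beat the scan, and the best exponent from then on.

Our scan is built from the low-crossing matchings of Chazelle and Welzl [4], by the repeated halving used in discrepancy theory [7]. Low-crossing orders have been applied to sign rank [8], and graphs have been linearized for online prediction [9]. Our penalty follows the spatially adaptive penalties of Scott and Nowak [10]. Their dyadic trees attain $(\log n/n)^{1/d}$ for box-counting classes in $[0,1]^d$ under a bounded density, where the exponent is a statistical limit. Here there is no ambient space or density, and the exponent is a computational limit. Statistical lower bounds for denoising appear in [11]. For gaps between statistical and efficient learning under complexity assumptions, see [13] and its references.

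Section 2 gives notation and motivation. Section 3 presents the scheme and its guarantee, Section 4 proves the converses, and Section 5 concludes.

## 2 Notation, Preliminaries, and Motivation

### 2.1 Notation

The data are indexed by a set $\mathcal T$ of $n$ sites, where $n$ is a power of two. The clean, noisy and reconstruction alphabets $\mathcal X,\mathcal Z,\hat{\mathcal X}$ are finite. The clean data $x$ are arbitrary, and $Z$ is their output through a memoryless channel $\Pi$ of full row rank. Given a loss $\Lambda\ge0$, a denoiser $\hat X$ has normalized loss
$$L_{\hat X}(x,Z)=\frac1n\sum_t\Lambda(x_t,\hat X_t(Z)).$$

Let $\mathcal S$ be the set of single-symbol denoisers $s:\mathcal Z\to\hat{\mathcal X}$. As in [3], fix an estimated loss $\ell$ with $E_x\ell(Z,s)=E_x\Lambda(x,s(Z))$ for every symbol $x$. The errors
$$\xi_t(s)=\Lambda(x_t,s(Z_t))-\ell(Z_t,s)$$
have mean zero, are independent over $t$, and satisfy $|\xi_t(s)|\le\Lambda_*:=\max\Lambda+\max|\ell|$.

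Each site $t$ has a fixed list of $2k$ other sites, such as its nearest neighbors in an image. Their noisy values form the context $\mathbf c_t$. A $k$-th order denoiser maps $(\mathbf c_t,z_t)$ to a reconstruction. Put
$$q=4k+1,\qquad K=q|\mathcal Z|^{2k}.$$

We use the de-interleaving device of [2]. Join each site to the sites on its list. Any $j$ sites span at most $2kj$ edges, so this graph has a proper coloring with $q$ colors. Given the noisy data outside one color class, the contexts in that class are fixed, and its errors $\xi_t$ remain independent with mean zero.

The positive constants $C,c$ may change from line to line. They never depend on $n$, $m$, or the particular family of shapes.

### 2.2 S-DUDE for 1-D and 2-D data

For each context, the S-DUDE minimizes the estimated loss over sequences of single-symbol denoisers with at most $m$ shifts. For fixed $k$ it takes time $O(nm)$ and has regret $O(\sqrt{(m/n)\log(n/m)})$ [3]. A quadtree with $m$ leaves has fewer than $m$ shifts along the Peano–Hilbert scan. The same guarantee therefore holds against quadtrees [1].

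### 2.3 Motivation

General shapes cannot all be made intervals. The best general bound on the number of shifts per shape is $O(n^{1-1/d})$ [4, 5]. Inserting it into the S-DUDE bound gives about $u^{1/(2d)}$. For one straight edge in the plane this is $n^{-1/4}$, whereas $n^{-1/2}$ is statistically possible.

The waste comes from charging all shifts equally. The estimation error on an interval of length $h$ is only about $\sqrt h$, so short intervals should be cheap. We therefore let an interval override the denoiser of the interval containing it, at a price that depends on its length. This calls for a scan with few crossings at every scale.

## 3 S-DUDE for General Families of Shapes

### 3.1 Shapes and regions

Let $\mathcal F$ be a nonempty family of subsets of $\mathcal T$, called *shapes*. Any $j$ shapes partition $\mathcal T$ into *regions*: two sites are in the same region if they belong to the same shapes. We write $\mathcal F\in\mathfrak F(d,\kappa)$ if, for every $j\ge1$, any $j$ shapes give at most $\kappa j^d$ regions. Throughout, $d>1$ is real.

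Bounded VC dimension implies such a bound for some $d,\kappa$, and conversely. Sets defined by polynomial inequalities of bounded number and degree in $\mathbb R^d$ have exponent $d$, wherever the sites lie [6, Ch. 5].

The genie sees $(x,z)$, chooses $m$ shapes, and assigns a $k$-th order denoiser to each region. Let $D^{\mathcal F}_{k,m}(x,z)$ be its least normalized loss. The regret of $\hat X$ is
$$R(\hat X;\mathcal F)=\max_x E\big[L_{\hat X}(x,Z)-D^{\mathcal F}_{k,m}(x,Z)\big].$$

Standard VC theory gives the benchmark.

**Proposition 1.** *Fix $k,d,\kappa$. For $\mathcal F\in\mathfrak F(d,\kappa)$, minimizing the estimated loss over all of the genie's choices gives regret at most $C\sqrt{m^d/n}$.*

*Proof:* The VC dimension $v$ of $\mathcal F$ is bounded in terms of $d,\kappa$. Let $\mathcal U$ consist of all unions of regions of $m$ shapes. On $h$ sites it has at most $(h+1)^{vm}2^{\kappa m^d}$ traces. Since $d>1$, its VC dimension is $O(m^d)$.

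Fix $\mathbf c$, $s$ and a color, and condition on the other colors. The chaining bound for VC classes [17] gives
$$E\sup_{U\in\mathcal U}\Big|\sum_{t\in U\text{ of that color},\ \mathbf c_t=\mathbf c}\xi_t(s)\Big|\le C\sqrt{m^dn}.$$
For any choice of the genie, the sites whose denoiser uses $s$ in context $\mathbf c$ form a member of $\mathcal U$. Summing over $\mathbf c$, $s$ and colors therefore bounds the expected largest difference between true and estimated total loss. The regret is at most $2/n$ times this bound. ∎

### 3.2 The scan

A shape *crosses* a pair of sites if it contains exactly one of them.

**Theorem 1** (Chazelle–Welzl [4], Haussler [5]; see [6, Sec. 5.4]). *Let $\mathcal F\in\mathfrak F(d,\kappa)$. Every set of $J$ sites, $J$ even, has a perfect matching of which each shape crosses at most $CJ^{1-1/d}$ pairs, where $C=C(d,\kappa)$.*

A *scan* is an ordering of $\mathcal T$. Its dyadic intervals form a binary tree whose leaves are the sites. When the nodes are labeled by denoisers, a node is a *shift* if its label differs from that of its parent.

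**Lemma 1.** *Each $\mathcal F\in\mathfrak F(d,\kappa)$ has a scan with the following property. For every $m$, every assignment of denoisers to sites made by the genie extends to a labeling of the tree with at most $CmJ^{1-1/d}$ shifts on the level that has $J$ nodes.*

*Proof:* Match the sites by Theorem 1 and keep one site from each pair. Repeat on the kept sites until one remains. This builds a complete binary tree in which each node has a representative site. Siblings have matched representatives, and their parent inherits the kept one. Let the scan be the order of the leaves.

Label each node by the genie's denoiser at its representative. A matched pair produces at most one shift, and only if one of the $m$ shapes crosses it. ∎

### 3.3 Derivation of the scheme and performance guarantees

The scheme has one parameter, a power of two $M\le n$. Cut the scan into $M$ equal intervals and regard them as the roots of a dyadic forest. A node at depth $g$ has length $n_g=n/(M2^g)$.

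For $k=0$, we label the nodes by single-symbol denoisers and minimize the estimated loss at the leaves, plus a penalty of order $\min\{n_g,\sqrt{gn_g}\}$ for each shift at depth $g$.

For general $k$, we do this separately for each context. If a node $v$ at depth $g$ contains $n_{v,\mathbf c}$ sites with context $\mathbf c$, put
$$\tau_{v,\mathbf c}=\Lambda_*\min\big\{n_{v,\mathbf c},\,2\sqrt{qg\,n_{v,\mathbf c}}\big\}.$$
For a labeling $\mathbf s=(s_v)$ with values in $\mathcal S$, let $\mathrm{pen}_{\mathbf c}(\mathbf s)=2\sum_{v\text{ a shift}}\tau_{v,\mathbf c}$. Define
$$\hat{\mathbf s}^{\mathbf c}=\arg\min_{\mathbf s}\Big\{\sum_{t:\mathbf c_t=\mathbf c}\ell(z_t,s_t)+\mathrm{pen}_{\mathbf c}(\mathbf s)\Big\}.\tag{1}$$
The *multiscale S-DUDE* outputs $\hat X_t=\hat s^{\mathbf c_t}_t(z_t)$. Apart from the scan and $M$, it knows nothing about $\mathcal F$.

**Lemma 2.** *For every scan and every $x$, there is a random variable $W\ge0$ with $EW\le16\Lambda_*|\mathcal S|\sqrt{KMn}$ such that*
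$$nL_{\hat X}\le\sum_t\Lambda(x_t,f_t(\mathbf c_t,Z_t))+4\Lambda_*\sum_{g\ge1}N_g\min\big\{n_g,2\sqrt{Kgn_g}\big\}+W.$$
*This holds simultaneously for all labelings $(f_v)$ of the forest by $k$-th order denoisers, where $N_g$ is the number of shifts at depth $g$.*

*Proof:* Define
$$\Xi_{v,\mathbf c}(s)=\sum_{t\in v:\,\mathbf c_t=\mathbf c}\xi_t(s),\qquad Y_{v,\mathbf c}=\Big(\max_s|\Xi_{v,\mathbf c}(s)|-\tau_{v,\mathbf c}\Big)_+.$$
Write $v'$ for the parent of $v$. Telescoping along root-to-leaf paths gives
$$\sum_{t:\mathbf c_t=\mathbf c}\xi_t(s_t)=\sum_{v\text{ a root}}\Xi_{v,\mathbf c}(s_v)+\sum_{v\text{ a shift}}\big[\Xi_{v,\mathbf c}(s_v)-\Xi_{v,\mathbf c}(s_{v'})\big].$$
Since $\tau$ vanishes at the roots, every labeling satisfies
$$\Big|\sum_{t:\mathbf c_t=\mathbf c}\xi_t(s_t)\Big|\le\mathrm{pen}_{\mathbf c}(\mathbf s)+2\sum_vY_{v,\mathbf c}.\tag{2}$$

Apply (2) to $\hat{\mathbf s}^{\mathbf c}$, then use (1), then apply (2) to $s_v=f_v(\mathbf c,\cdot)$. On context $\mathbf c$, the scheme's true loss exceeds that of $\mathbf s$ by at most $2\,\mathrm{pen}_{\mathbf c}(\mathbf s)+4\sum_vY_{v,\mathbf c}$. By Cauchy–Schwarz,
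$$\sum_{\mathbf c}\tau_{v,\mathbf c}\le\Lambda_*\min\{n_g,2\sqrt{Kgn_g}\}.$$
Summing over contexts proves the inequality with $W=4\sum_{v,\mathbf c}Y_{v,\mathbf c}$.

It remains to bound $EW$. Split $\Xi_{v,\mathbf c}$ and $n_{v,\mathbf c}$ by color into $\Xi_{v,\mathbf c,i}$ and $n_{v,\mathbf c,i}$. We always have $|\Xi_{v,\mathbf c}(s)|\le\Lambda_*n_{v,\mathbf c}$ and $\sum_i\sqrt{n_{v,\mathbf c,i}}\le\sqrt{qn_{v,\mathbf c}}$. Hence
$$Y_{v,\mathbf c}\le\sum_{s,i}\big(|\Xi_{v,\mathbf c,i}(s)|-2\Lambda_*\sqrt{gn_{v,\mathbf c,i}}\big)_+.$$
Given the data outside color $i$, Hoeffding's inequality bounds the expectation of a summand by
$$\Lambda_*\sqrt{n_{v,\mathbf c,i}}\int_{2\sqrt g}^\infty2e^{-y^2/2}\,dy\le3\Lambda_*e^{-2g}\sqrt{n_{v,\mathbf c,i}}.$$
At depth $g$ there are $KM2^g$ triples $(v,\mathbf c,i)$, and their counts sum to $n$. Therefore
$$EW\le12\Lambda_*|\mathcal S|\sum_{g\ge0}e^{-2g}\sqrt{KM2^gn}\le16\Lambda_*|\mathcal S|\sqrt{KMn}.\qquad∎$$

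For $0<u\le1/2$ define
$$\rho_d(u)=\begin{cases}\sqrt u,&1<d<2,\\ \sqrt u\,\log^{3/2}(1/u),&d=2,\\ (u\log(1/u))^{1/d},&d>2.\end{cases}$$

**Theorem 2.** *Let $\mathcal F\in\mathfrak F(d,\kappa)$ and use the scan of Lemma 1. Let $k,m$ satisfy $Km^d\le n/2$, and let $M$ be the least power of two that is at least $m^d$. Then the multiscale S-DUDE satisfies*
$$R(\hat X;\mathcal F)\le C\rho_d(Km^d/n),$$
*where $C$ depends only on $d,\kappa,\Lambda_*$ and $|\mathcal S|$.*

*Proof:* In this proof let $u=Km^d/n$. Extend the genie's best assignment by Lemma 1. Since $m\le M^{1/d}$, it has $N_g\le CM2^{g(1-1/d)}$. Lemma 2 gives
$$R\le C\sqrt u+C\sum_{g\ge1}2^{-g/d}\min\big\{1,\sqrt{ug2^g}\big\}.$$

Let $g_0\ge1$ be the largest integer with $ug_02^{g_0}\le1$. Then $g_0\le\log_2(1/u)$ and $2^{-g_0}\le4u\log_2(1/u)$. The terms with $g>g_0$ sum to $O(2^{-g_0/d})$, which is $O(\rho_d(u))$ in all three cases.

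The remaining terms sum to
$$\sqrt u\sum_{g\le g_0}\sqrt g\,2^{g(1/2-1/d)}.$$
This is $O(\sqrt u)$ for $d<2$ and $O(\sqrt u\,g_0^{3/2})$ for $d=2$. For $d>2$ it is within a constant of its last term, which is at most $2^{-g_0/d}$. ∎

### 3.4 Algorithm and complexity

Problem (1) is solved by the usual recursion for labeling a tree [16]. For each context $\mathbf c$:

1. At each leaf, set $V_t(s)=\ell(z_t,s)\mathbf 1\{\mathbf c_t=\mathbf c\}$.
2. Going upward, set
$$V_v(s)=\sum_{w\text{ a child of }v}\min\Big\{V_w(s),\ \min_{s'}V_w(s')+2\tau_{w,\mathbf c}\Big\}.$$
3. Choose a minimizing label at each root and trace the choices downward.

This takes $O(|\mathcal S|n)$ arithmetic operations per context, whatever the value of $m$. The scan does not depend on the data, on $m$ or on $k$. It is computed once, in time polynomial in $n$ and $|\mathcal F|$ [4], and this preprocessing is not included in the linear bound. See [14] for faster constructions of low-crossing matchings.

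### 3.5 Remarks

1. Suppose the genie makes $m$ shifts along a given scan. Labeling each node by its first site gives $N_g\le m$, so Lemma 2 with $M\asymp m$ gives regret $O(\sqrt{Km/n})$. For the quadtree problem of [1] with fixed $k$, this removes the logarithm from the bound and the factor $m$ from the time.

2. For any sites in the plane and $m$ algebraic curves of bounded degree, the regret for fixed $k$ is $O(m\,n^{-1/2}\log^{3/2}n)$.

3. With an erasure channel, Hamming loss and $k=0$, the problem is agnostic classification of given points from a random subset of their labels. Our results apply to that problem too.

## 4 Converse Results

For a distribution $P$ on $\mathcal X$, let $r(P,s)$ be the expected loss of $s\in\mathcal S$, and let $\Phi(P)=\min_sr(P,s)$. Call $(\Pi,\Lambda)$ *nontrivial* if no single $s$ attains this minimum for every $P$. Hamming loss on a binary symmetric channel with crossover probability in $(0,1/2)$ is an example. We assume nontriviality throughout this section, and denoisers may be randomized.

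### 4.1 A hard prior

The function $\Phi$ is concave and piecewise linear. It is not affine, since otherwise a rule optimal at an interior point would be optimal everywhere. It therefore has a corner at some interior point $P$, along some direction $w$.

Write $P_0=P-\eta w$ and $P_1=P+\eta w$. We can fix $\eta_0,\gamma>0$ and rules $s_0,s_1$ such that, for $0\le\eta\le\eta_0$, the rule $s_\theta$ is optimal for $P_\theta$, we have $P/2\le P_\theta\le3P/2$, and
$$2\Phi(P)-\Phi(P_0)-\Phi(P_1)=\gamma\eta.$$
The excess losses $e_\theta(s)=r(P_\theta,s)-\Phi(P_\theta)$ are nonnegative and satisfy
$$e_0(s)+e_1(s)\ge\gamma\eta\quad\text{for all }s.\tag{3}$$
The output laws $Q_\theta=P_\theta\Pi$ satisfy $1/3\le Q_1/Q_0\le3$ and $\sum_zQ_1(z)^2/Q_0(z)\le1+C_0\eta^2$ on their common support.

Take disjoint *blocks* $B\subseteq\mathcal T$. Make each block active independently with probability $p_B\in(0,1/2]$. Let $U$ be the union of the active blocks, and let $\theta_t=\mathbf 1\{t\in U\}$. Given $U$, draw the clean symbols independently. At $t\in B$ use $P_{\theta_t}$, with
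$$\eta=\eta_B:=\min\Big\{\eta_0,\sqrt{\ln(1/p_B)/(C_0|B|)}\Big\}.$$
Outside the blocks use $P$. For a denoiser $\hat X$ put
$$\Delta=\sum_t\big[\Lambda(X_t,\hat X_t)-\Lambda(X_t,s_{\theta_t}(Z_t))\big].$$
If $U$ is a union of regions of $m$ shapes, the genie can use $s_1$ on $U$ and $s_0$ elsewhere. In that case, for every $k$,
$$nR(\hat X;\mathcal F)\ge E[\Delta\mid U].\tag{4}$$

**Lemma 3.** *Every denoiser determines guesses $\hat\theta_t$, which are functions of $Z$ and its own randomness, such that*
$$E[\Delta\mid U]\ge\frac\gamma2\sum_B\eta_B\sum_{t\in B}\Pr(\hat\theta_t\ne\theta_t\mid U).\tag{5}$$
*Moreover,*
$$E\Delta\ge\Gamma:=c\sum_Bp_B\min\Big\{|B|,\sqrt{|B|\ln(1/p_B)}\Big\}.\tag{6}$$

*Proof:* Write $\hat X_t=F_t(Z_t)$, where $F_t\in\mathcal S$ depends on the other noisy symbols and the denoiser's randomness. Given $U$, the rule $F_t$ is independent of $(X_t,Z_t)$. A site in a block therefore contributes $E[e_{\theta_t}(F_t)\mid U]$ to $E[\Delta\mid U]$, and any other site contributes a nonnegative amount. Put $\hat\theta_t=\mathbf 1\{e_1(F_t)<\gamma\eta_B/2\}$. By (3), a wrong guess costs at least $\gamma\eta_B/2$. This proves (5).

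Fix $t\in B$, and let $p=p_B$ and $\alpha=\Pr(\hat\theta_t=1\mid\theta_t=0)$. The likelihood ratio for the state of $B$ has second moment at most $(1+C_0\eta_B^2)^{|B|}\le1/p$ when $B$ is inactive. Cauchy–Schwarz gives $\Pr(\hat\theta_t=1\mid\theta_t=1)\le\sqrt{\alpha/p}$. Hence
$$\Pr(\hat\theta_t\ne\theta_t)\ge p-\sqrt{p\alpha}+\alpha/2\ge p/2.$$
Averaging (5) over $U$ proves (6). ∎

**Corollary 1.** *Fix $k$, $m\ge1$ and a class of subsets of an infinite ground set. The following are equivalent.*

*(a) The class has finite VC dimension.*

*(b) Some denoisers have regret tending to zero, uniformly over all choices of $n$ sites.*

*(c) The multiscale S-DUDE has this property along suitable scans.*

*Proof:* Theorem 2 shows that (a) implies (c), and (c) implies (b). If (a) fails, take a shattered set of $n$ sites, with single-site blocks and $p_B=1/2$. Then (4) and (6) give regret at least $c$. ∎

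### 4.2 Sparse random families

**Lemma 4.** *For $d>1$, $b>0$ and $\delta>0$ there is $\kappa$ with the following property. Take $J_i$ points of type $i$, for $1\le i\le I$, where $J_{i+1}\ge2J_i$. Draw at most $J_1^b$ sets, placing each point of type $i$ in each set independently with probability $\epsilon_i\le J_i^{-1/d}$. Then the family belongs to $\mathfrak F(d,\kappa)$ with probability at least $1-\delta$.*

*Proof:* Put $a=\lfloor d\rfloor+1$ and $\omega=(a-d)/d>0$. Fix $j$ of the sets. The points lying in fewer than $a$ of them form at most $(2j)^d$ regions. The types with $J_i\le j^d$ contain at most $2j^d$ points.

Let $Y$ count the points of the other types that lie in at least $a$ of the sets. It is a sum of independent indicators, and
$$EY\le\sum_{i:J_i>j^d}J_i\big(jJ_i^{-1/d}\big)^a=j^d\sum_{i:J_i>j^d}(j^d/J_i)^\omega\le Cj^de^{-\omega\ln_+(J_1/j^d)}.$$
For $\kappa'\ge e^2C$, the Chernoff bound $\Pr(Y\ge y)\le(eEY/y)^y$ gives
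$$\Pr(Y\ge\kappa'j^d)\le\exp\big(-\kappa'j^d[1+\omega\ln_+(J_1/j^d)]\big)\le\exp\big(-c\kappa'j(1+\ln J_1)\big).$$
For the last step, the bracket is at least $c(1+\ln J_1)$ when $j^d\le\sqrt{J_1}$. Otherwise $j^{d-1}$ is at least that large, since $d>1$.

There are at most $J_1^{bj}$ choices of $j$ sets. For large $\kappa'$, the sum of these probabilities over all choices and all $j$ is at most $\delta$. Take $\kappa=2^d+2+\kappa'$. ∎

### 4.3 Schemes with a fixed polynomial budget

Present $\mathcal F$ as a list. A *$b$-bounded scheme* first processes the whole list, in any way, into a string of at most $n^b$ bits. A procedure that does not depend on $\mathcal F$ then receives this string and $Z$, adaptively reads at most $n^b$ shapes from the list, and produces the reconstruction. Its computation is otherwise unlimited.

A scan followed by any fixed denoiser is a $2$-bounded scheme. The model also covers algorithms that run in time $n^b$ with access to the family and to a precomputed table of $n^b$ bits.

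**Theorem 3.** *Fix a nontrivial $(\Pi,\Lambda)$, a real $d>1$ and an integer $b\ge2$. There are $\kappa,c>0$ such that the following holds for all large $n$, all $k$, and all $m\ge1$ with $u=m^d/n\le1/2$. Every $b$-bounded scheme has, on some $\mathcal F\in\mathfrak F(d,\kappa)$, regret at least*
$$c\rho_d(u)\quad\text{if }d\ne2,\qquad c\sqrt u\,\log(1/u)\quad\text{if }d=2.$$
*For $d<2$ the bound holds for all denoisers.*

*Proof:* We treat $d<2$ first, and then $d\ge2$ in two steps.

*The case $d<2$.* If $m=1$, take $\mathcal F=\{\mathcal T\}$ and apply Lemma 3 to the single block $\mathcal T$ with $p_B=1/2$.

For $m\ge2$, take $J=\lceil m^d\rceil$ blocks of size $\lfloor n/J\rfloor$. Draw $m$ shapes, each containing each block independently with probability $\epsilon=J^{-1/d}$. Since $1/2\le m\epsilon\le1$, a given block lies in exactly two shapes with probability at least $c$. Given this, no other block has the same memberships with probability at least $(1-\epsilon^2)^J\ge c$, because $J\epsilon^2\le1$.

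The expected number of blocks that are regions by themselves is thus at least $cJ$. So, with probability bounded away from zero, a constant fraction of the blocks have this property. Lemma 4 with small $\delta$ gives such a family in $\mathfrak F(d,\kappa)$. Apply Lemma 3 to these blocks with $p_B=1/2$. By (4), $nR\ge c\sqrt{Jn}$, as required.

*Step 1 for $d\ge2$: the blocks.* We may assume that $u$ is below a small constant, since otherwise we can let the genie use fewer shapes. Put $\lambda=\ln(1/u)$.

We use $J_i$ blocks of type $i$. A random shape contains each of them independently with probability $\epsilon_i=J_i^{-1/d}$. The union $U$ of $m$ independent shapes then follows the prior of Section 4.1, with $p_i=1-(1-\epsilon_i)^m$. When $m\epsilon_i\le1/2$, this lies between $m\epsilon_i/2$ and $m\epsilon_i$.

For $d>2$, use one type, with blocks of size $\lceil\lambda\rceil$ and $J=\lfloor n/\lceil\lambda\rceil\rfloor$. Then $p\asymp(u\lambda)^{1/d}$ and $\ln(1/p)\ge c\lambda$. By (6),
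$$\Gamma\ge cn(u\lambda)^{1/d}.$$

For $d=2$, use one type for each integer $i$ between $\frac14\log_2(1/u)$ and $\frac12\log_2(1/u)$. There are $I\asymp\lambda$ types. Let $J_i=m^22^i$, and give the blocks of type $i$ size $\lfloor n/(IJ_i)\rfloor$, which is at least $\lambda$. Then $p_i\asymp2^{-i/2}$ and $\ln(1/p_i)\ge\lambda/8$. By (6),
$$\Gamma\ge c\sum_iJ_i2^{-i/2}\sqrt{\frac{n\lambda}{IJ_i}}\ge c\lambda m\sqrt n=cn\lambda\sqrt u.$$

In both cases $\Gamma\ge c\sqrt n$, and every $J_i$ is at least $n^{1/4}$.

*Step 2 for $d\ge2$: the family.* Let $\mathcal F$ consist of $T=n^{2b+5}$ groups, each of $m$ independent random shapes. By Lemma 4, $\mathcal F\in\mathfrak F(d,\kappa)$ with probability at least $1/2$, for some $\kappa=\kappa(d,b)$.

We handle the preprocessed string by running many instances, a known method for removing advice (see [12]). Fix one string, independently of $\mathcal F$, and perform $H=n^{b+3}$ rounds. In round $h$, choose a group uniformly, let $U$ be the union of its shapes, generate data from the prior, and run the procedure. Let $\Delta_h$ be the resulting value of $\Delta$, so that $|\Delta_h|\le n\Lambda_*$.

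Reveal a whole group whenever it is chosen or one of its shapes is read. Given the earlier rounds, the unrevealed groups are still independent and have their original law.

Compare the next round with an ideal round, whose data come from a fresh group that is not in the list. In the ideal round the list is independent of the data, so Lemma 3 gives conditional expectation at least $\Gamma$. To obtain the real round, choose a uniform position independently and, if it is unrevealed, put the fresh group there. The two rounds agree unless that position was already revealed or is read in the ideal round. This has probability at most $H(n^b+1)/T$. For large $n$, therefore,
$$E[\Delta_h\mid\text{earlier rounds}]\ge\Gamma-2n\Lambda_*H(n^b+1)/T\ge\Gamma-1.$$
The Azuma–Hoeffding inequality gives
$$\Pr\Big(\frac1H\sum_h\Delta_h\le\Gamma-2\Big)\le\exp\big(-n^{b+1}/(2\Lambda_*^2)\big).\tag{7}$$

Suppose that the fixed string achieves $nR\le\Gamma-3$ on a particular $\mathcal F$. Given that $\mathcal F$, the $\Delta_h$ are independent and, by (4), have mean at most $\Gamma-3$. By Hoeffding's inequality, the event in (7) then has conditional probability at least $1/2$. Hence the probability over $\mathcal F$ that the string achieves $nR\le\Gamma-3$ is at most twice the right side of (7).

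There are fewer than $2^{n^b+1}$ strings. With probability tending to one, all of them have $nR>\Gamma-3\ge\Gamma/2$. This therefore holds for some $\mathcal F\in\mathfrak F(d,\kappa)$. ∎

### 4.4 The tradeoff between circuit size and regret

The families in Theorem 3 grow with $b$. We now limit their size as well. Write $\mathcal F\in\mathfrak F(d,d',\kappa)$ if $\mathcal F\in\mathfrak F(d,\kappa)$ and $\mathcal F$ has at most $\kappa j^{d'}$ traces on any $j\ge1$ sites. Haussler's packing lemma [5], [6, Sec. 5.3] says that such a family has at most $C(n/h)^{d'}$ members whose pairwise symmetric differences have size at least $h$.

Circuits below are Boolean, have fan-in two, may use random bits, and may depend arbitrarily on $\mathcal F$.

**Theorem 4.** *Fix a nontrivial $(\Pi,\Lambda)$, an order $k$, and reals $d,d',\sigma>1$. Let $m=1$ and*
$$\beta=\min\Big\{\frac12,\ \max\Big\{\frac1d,\ \frac{\sigma-1}{d'-1}\Big\}\Big\}.$$

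*(a) For each fixed $\kappa$ and all large $n$, every $\mathcal F\in\mathfrak F(d,d',\kappa)$ has a circuit with at most $n^\sigma$ gates and regret at most $n^{-\beta+o(1)}$.*

*(b) For each $\delta>0$ there is $\kappa$ such that, for all large $n$, some $\mathcal F\in\mathfrak F(d,d',\kappa)$ forces regret at least $n^{-\beta-\delta}$ on every circuit with at most $n^\sigma$ gates.*

*Proof:* (a) Rounding estimated losses and penalties to $O(\log n)$ bits adds $O(1/n)$ to our regret bounds. The recursion of Section 3.4 is then a circuit of size $n\log^{O(1)}n$. By Theorem 2 it attains the exponent $\min\{1/2,1/d\}$.

For the other exponent, order the shapes so that each $A_i$ is as far as possible from its predecessors. By the packing lemma, $A_i$ differs from its nearest predecessor in at most $Cn\,i^{-1/d'}$ sites. Keep the first $T\le n^{d'/2}$ shapes, or all of them if there are fewer, and join each to its nearest predecessor. The differences along this tree have total size $O(nT^{1-1/d'})$. Every shape is within $CnT^{-1/d'}$ sites of a kept one.

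As in [15], compute the sums of estimated losses over all kept shapes by updating along the tree. Select the best shape, together with the best denoisers inside and outside it. Recover its indicator by marking its path to the root and adding the marked differences to $A_1$ modulo two.

This circuit has size $nT^{1-1/d'}\log^{O(1)}n$. By the uniform deviation bound in the proof of Proposition 1, its regret is $O(T^{-1/d'}+n^{-1/2})$. The largest affordable $T$ gives the exponent $\min\{1/2,(\sigma-1)/(d'-1)\}$.

(b) If $\beta=1/2$, the family $\{\mathcal T\}$ suffices, as in Theorem 3. Otherwise we may assume $\beta+\delta<1/2$. Put $\epsilon=n^{-\beta-\delta/2}$ and $T=\lfloor\epsilon^{-d'}\rfloor$. Draw shapes $A_1,\dots,A_T$, each containing each site independently with probability $\epsilon$.

We have $\epsilon\le n^{-1/d}$ and $\epsilon\le T^{-1/d'}$, and each of $n,T$ is polynomial in the other. Apply Lemma 4 to the incidence matrix and to its transpose. For a suitable $\kappa$, the family belongs to $\mathfrak F(d,d',\kappa)$ with probability at least $1/2$.

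Use the prior with single-site blocks and $p_B=\epsilon$. For large $n$ it has $\eta_B=\eta_0$. Fix a circuit, let $N$ be the number of wrong guesses $\hat\theta_t$, and put $G(A)=E[N\mid U=A]$. Given $Z$ and the random bits, the $\theta_t$ are independent, and each takes either value with probability at least $\epsilon/3$. By Jensen's inequality,
$$Ee^{-G(A_1)}\le Ee^{-N}\le\big(1-(1-e^{-1})\epsilon/3\big)^n\le e^{-\epsilon n/5}.$$
Since the shapes are independent,
$$\Pr\Big(\sum_iG(A_i)\le T\epsilon n/10\Big)\le e^{-T\epsilon n/10}.$$

There are $\exp(O(n^\sigma\log n))$ circuits, while $T\epsilon n\ge\frac12n^{\sigma+\delta(d'-1)/2}$. With probability tending to one, every circuit therefore has $G(A_i)>\epsilon n/10$ for some $i$. By (4) and (5), its regret is at least $c\epsilon\ge n^{-\beta-\delta}$. ∎

Thus, for $d>2$, the best worst-case exponent stays at the scan's value $1/d$ for all circuit sizes from nearly linear up to $n^{1+(d'-1)/d}$. It reaches $1/2$ at size $n^{(d'+1)/2}$.

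## 5 Concluding Remarks

The reduction to one dimension that Moon, Weissman and Kim made for quadtrees extends to every family of finite VC dimension, once shifts are priced by scale. In the worst case over families, scanning attains the statistically optimal order below dimension two. Above dimension two it attains the best order available to any scheme with a fixed polynomial budget.

Two questions remain. At $d=2$ our bounds differ by a factor $\sqrt{\log(1/u)}$, and we have not determined the correct power of the logarithm. Also, the converses use random families. They do not exclude faster methods for a particular structured family, such as half-spaces on a three-dimensional grid.
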